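# The Price of Greedy Conservation: Worst-Case Bounds for the Equal-Cost Noah's Ark Problem

Claude

*Autonomous unpublished manuscript*

*Abstract.*—The Noah's Ark Problem asks which taxa should be conserved, within a budget, to maximize expected phylogenetic diversity on a rooted tree when taxa survive independently. Hartmann and Steel (2006) showed that a greedy algorithm is optimal if costs are equal and conservation reduces every extinction probability by the same proportion. We keep equal costs and ask how much of their result remains for arbitrary survival probabilities. On trees whose leaves are at most two edges from the root we find the exact answer: the greedy algorithm secures at least 0.8411… of the optimal gain, and an example with four taxa attains this fraction. Deeper trees are strictly worse, as an example with three levels falls below 0.84. On every tree the algorithm secures at least 0.745 of the optimal gain, improving on the bound 1 − 1/e ≈ 0.632 that follows from submodularity. The exact constant for unrestricted trees remains open. [Approximation ratio; biodiversity conservation; greedy algorithm; Noah's Ark Problem; phylogenetic diversity.]

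Conservation priorities are often set one taxon at a time, each choice being the one that adds most to the diversity expected to survive (e.g., Simianer et al., 2003; Jensen et al., 2016). This greedy procedure is simple, and it yields a single list that can be followed as funds arrive. When diversity is measured by phylogenetic diversity (*PD*; Faith, 1992), the underlying optimization problem is the Noah's Ark Problem (NAP) of Weitzman (1998).

Steel (2005) and Pardi and Goldman (2005) proved that greedy choices are optimal when costs are equal and precisely the conserved taxa survive. Hartmann and Steel (2006) extended this to uncertain survival, provided conservation multiplies all extinction probabilities by a common factor. They showed by example that optimality can fail without this proviso, and asked how close heuristic solutions of the NAP come to the optimum.

Later work has explained the exact results through greedoids (Moulton et al., 2007; Grinberg and Liber, 2026), for objectives in which the contribution of an edge depends only on the number of selected taxa below it. With arbitrary survival probabilities the equal-cost NAP is NP-hard (van Iersel et al., 2024). The proof uses the Penalty Sum problem of Komusiewicz and Schestag (2026), which corresponds to a tree with only two levels. Hickey et al. (2008) gave an approximation scheme based on dynamic programming, but its solutions for different budgets need not form a priority list. For the greedy algorithm itself, the best general guarantee we know of is the factor 1 − 1/e for monotone submodular functions (Nemhauser et al., 1978; for its use with *PD* see Bordewich and Semple, 2012).

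In this paper we consider two scenarios, both with equal costs and arbitrary survival probabilities. For trees with two levels we determine the worst-case performance of the greedy algorithm exactly (Theorem 1). For arbitrary trees we place it between 0.745 (Theorem 2) and 0.84 (Table 1).

## Phylogenetic Diversity and the Noah's Ark Problem

Let $\mathcal T$ be a rooted tree with leaf set $X$. Edge $i$ has length $\lambda_i\ge0$, and $C_i$ denotes the set of taxa below it. The *PD* of a set of taxa is the total length of the edges joining them to the root. Taxa survive independently, taxon $j$ with probability $b_j$ if it is conserved and $a_j\le b_j$ if it is not. Put

$$\kappa_j=\frac{1-b_j}{1-a_j},\qquad p_j=1-\kappa_j,\qquad w_i=\lambda_i\prod_{j\in C_i}(1-a_j),$$

with $\kappa_j=1$ if $a_j=1$ (compare the transformation of Pardi and Goldman, 2007). We call $p_j$ the *efficiency* of taxon $j$. The gain from conserving a set $S$ is

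$$f(S):=\mathbb E(PD|S)-\mathbb E(PD|\emptyset)=\sum_i w_i\Big(1-\prod_{j\in S\cap C_i}\kappa_j\Big).\tag{1}$$

With equal costs the budget pays for some number $k\le|X|$ of taxa, and the NAP is to maximize $f$ over sets of that size.

The greedy algorithm starts with $G_0=\emptyset$ and forms $G_t$ by adding a taxon $g_t\notin G_{t-1}$ whose marginal gain $\gamma_t$ is largest, breaking ties arbitrarily. By Equation (1), marginal gains cannot increase as taxa are added, so $\gamma_1\ge\dots\ge\gamma_k$. We write $G=G_k$, and $O$ for an optimal set of size $k$. Theorem 1 of Hartmann and Steel (2006) says that $f(G)=f(O)$ when all efficiencies are equal.

Our lower bounds on $f(G)/f(O)$ also hold for $\mathbb E(PD|G)/\mathbb E(PD|O)$, because $\mathbb E(PD|\emptyset)\ge0$. In all our examples $a_j=0$, so the two ratios coincide.

## Scenario 1: Equal Costs and a Tree with Two Levels

A tree has *two levels* if every leaf is at most two edges from the root, as when species are grouped into genera. Let $z_0=0.455410\ldots$ be the positive root of $4z^3+3z^2=1$, and put

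$$\theta=2z_0^3\approx0.188903,\qquad c=1+\theta.$$

**Theorem 1.** *For the equal-cost NAP on a tree with two levels, with any survival probabilities and any budget, every greedy solution satisfies*

$$f(G)\ge \frac{f(O)}{c}=(0.8411\ldots)\,f(O).$$

*No larger constant is valid, even for four taxa and $k=3$.*

The extremal example is as follows. Below an edge of length 1 place a taxon with efficiency 1 and pendant length 0, and three taxa with efficiency $1-z$ and pendant length $z/(1-z)$. Each taxon alone gains 1. If the first taxon is chosen first, the greedy solution and the other three taxa have values in the ratio

$$\frac{1+2z}{1+3z-z^3}.\tag{2}$$

At $z=z_0$ this equals $1/c$. An arbitrarily short pendant edge for the first taxon forces this choice, so no rule for breaking ties improves the constant.

*Proof.* It remains to prove the guarantee. Consider items $j$ with $p_j\in[0,1]$ and $\ell_j\ge0$, a weight $W\ge0$, and the function

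$$F(S)=W\Big(1-\prod_{j\in S}\kappa_j\Big)+\sum_{j\in S}\ell_j.\tag{3}$$

We first reduce the theorem to functions of this form. We then divide the range of efficiencies into intervals, and compare the loss incurred on each interval with the greedy value that accompanies it.

**Claim (i).** *It suffices to prove $F(O)\le cF(G)$ whenever $G$ consists of $n$ greedy choices for a function of the form (3) and $|O|=n$.*

The function $f$ is a sum over the clades adjacent to the root. On each clade $C$ it has the form (3), where $\ell_j$ is $p_j$ times the weight of the pendant edge of $j$. For a leaf adjacent to the root take $W=0$.

Let $\tau=\gamma_k$ and $n=|O\cap C|$, and add to $C$ a further $n$ items with $p_j=0$ and $\ell_j=\tau$. One greedy run on the enlarged clade takes the members of $G\cap C$ in their original order and then takes the new items. Indeed, the former have gains at least $\tau$, and after them no taxon of $C$ has gain above $\tau$. Stopping this run after $n$ steps gives

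$$f(O\cap C)\le c\Big(n\tau+\sum_{t:\,g_t\in C}(\gamma_t-\tau)\Big).$$

Summing over clades gives $f(O)\le cf(G)$, which proves the claim.

We now work with $F$, and with $|G|=|O|=n$. Put $u_t=W\prod_{j\in G_t}\kappa_j$ and $r=u_n$. The greedy rule says that

$$\ell_j-\ell_{g_t}\le(p_{g_t}-p_j)\,u_{t-1}\qquad(j\notin G_{t-1}).\tag{4}$$

List the efficiencies of $G$ as $\pi_1\ge\dots\ge\pi_n$, which need not be the order of selection, and put $\pi_{n+1}=0$. Define

$$U(s)=U_N:=W\prod_{l<N}(1-\pi_l)\qquad\text{for }\pi_{N+1}\le s<\pi_N,$$

and

$$L(s)=\min_{g\in G}\Big(\ell_g+\int_s^{\max(s,p_g)}U\Big).$$

The function $L$ is continuous, nonnegative and nonincreasing, and

$$L(s)-L(\pi_N)\le(\pi_N-s)U_N\qquad(\pi_{N+1}\le s\le\pi_N).\tag{5}$$

It also separates the chosen items from the others:

$$L(p_g)\le\ell_g\quad(g\in G),\qquad \ell_o\le L(p_o)\quad(o\notin G).\tag{6}$$

The first inequality is immediate. For the second, compare $o$ with each $g\in G$, using Equation (4) if $p_g\le p_o$ and Lemma 1 (Appendix 1) otherwise.

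For each $N$ choose $s_N\in[\pi_{N+1},\pi_N]$ to maximize

$$\big(L(s)-L(\pi_N)\big)\big(1-(1-s)^{n-N}\big).\tag{7}$$

Discard every $N$ for which the maximum is zero; all sums over $N$ below omit these indices. For the others $s_N<\pi_N$ and $U_N>0$, and we put

$$E_N=L(s_N)-L(\pi_N),\quad z_N=(1-s_N)^N,\quad x_N=(1-s_N)^n,\quad \mu_N=\frac{NE_N}{z_N}.$$

**Claim (ii).** *We have*

$$F(O)-F(G)\le\sum_N\mu_N(z_N-x_N),\qquad F(G)\ge W-r+\sum_N(n-N)E_N.$$

Transform $O$ into $G$ as follows. For $t=1,\dots,n$, if $g=g_t$ is not in $O$, insert it and remove a remaining member $o$ of $O-G$ of greatest efficiency. Just before this exchange the current set $S$ contains $G_{t-1}$. The exchange lowers $F$ by

$$\ell_o-\ell_g-(p_g-p_o)v,\qquad\text{where } v=W\prod_{j\in S-\{o\}}\kappa_j\le u_{t-1}.$$

If $p_o\ge p_g$, this is at most zero by Equation (4). If $p_o<p_g$, Equation (6) bounds it by $L(p_o)-L(p_g)-(p_g-p_o)v$.

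In the latter case cut $[p_o,p_g]$ at the points $\pi_l$, and consider a piece $[s,\pi_N]$ with $\pi_{N+1}\le s<\pi_N$. Exactly $N$ members of $G$ have efficiency above $s$, and $g$ is one of them. By the choice of $o$, every member of $S-\{o\}$ with efficiency above $s$ is one of the other $N-1$. Hence the $l$th largest efficiency in $S-\{o\}$ is at most $\pi_l$ for $l<N$, and at most $s$ for $l\ge N$. It follows that

$$v\ge U_N(1-s)^{n-N}.$$

By Equation (5), the contribution $L(s)-L(\pi_N)-(\pi_N-s)v$ of this piece is at most the expression (7). At most $N$ exchanges have a piece with index $N$, and this gives the first inequality.

For the second, note that $F(G)=W-r+\sum_{g\in G}\ell_g$. Now use Equation (6) and $L(\pi_l)\ge\sum_{N<l}E_N$. This proves the claim.

Write $H(\nu,z)=(c-\theta\nu)z-z^\nu-\theta$ and $H_N=H(n/N,z_N)$. Claim (ii) gives

$$F(O)-cF(G)\le\sum_N\mu_N(\theta+H_N)-\theta(W-r).$$

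The following claim therefore completes the proof.

**Claim (iii).** $\sum_N\mu_N(\theta+H_N)\le\theta(W-r)$.

Define

$$\sigma(s)=W\prod_{g\in G}\min\Big(1,\frac{\kappa_g}{1-s}\Big)\quad(0\le s<1),\qquad\sigma(1)=W.$$

This function is nondecreasing, and $\sigma(0)=r$. Let $m_N=\sigma(\pi_N)-\sigma(s_N)$. The intervals $[s_N,\pi_N]$ have disjoint interiors, so $\sum_Nm_N\le W-r$.

Fix $N$ and put $\zeta=(1-\pi_N)/(1-s_N)$. Let $P_0$, $P_1$ and $P_2$ be the probabilities of no success, one success, and at least two successes in $N$ independent trials that each fail with probability $\zeta$. We have

$$\sigma(s_N)=\sigma(\pi_N)\zeta^N,\qquad U_N=\sigma(\pi_N)(1-\pi_N)^{N-1}.$$

(If $\pi_N=1$, then $U_N>0$ forces $N=1$, and we read $0^0$ as 1.) With Equation (5) these identities give

$$\mu_N\le\sigma(\pi_N)P_1\le\sigma(\pi_N)(P_1+P_2)=m_N.\tag{8}$$

If every $H_N\le0$ the claim follows at once.

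Otherwise call $N$ *exceptional* if $H_N>0$. By Lemma 2 (Appendix 1), an exceptional index has $2<n/N<3$ and $H_N\le0.015x_N$. In particular $N\ge2$, so the trials can be split into two groups of size at least $N/3$. Each group contains a success with probability at least $(1-P_0)/3$. Thus $(1-P_0)^2\le9P_2$, and

$$P_1\le1-P_0\le P_0(1-P_0)+9P_2.$$

Since $9(0.015)<\theta$, Equation (8) yields

$$\mu_N(\theta+H_N)\le\theta m_N+0.015\,\sigma(\pi_N)\,x_NP_0(1-P_0).\tag{9}$$

To sum the last terms, consider

$$R(s)=(1-s)^n\sigma(s)=W\prod_{g\in G}\min(1-s,\kappa_g).$$

This function is nonnegative and nonincreasing, with $R(0)=r$. Because $n>2N$,

$$R(s_N)-R(\pi_N)=\sigma(\pi_N)x_N(\zeta^N-\zeta^n)\ge\sigma(\pi_N)x_NP_0(1-P_0).$$

The last terms in Equation (9) therefore total at most $0.015r$.

This excess is recovered at low efficiencies. Define $s^*$ by $(1-s^*)^n=3/5$. If $s_N\le s^*$, then $H_N\le-0.12$ by Lemma 2, so $\mu_N(\theta+H_N)\le(\theta-0.12)m_N$. Every other interval $[s_N,\pi_N]$ lies above $s^*$. Consequently

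$$\sum_N\mu_N(\theta+H_N)\le(\theta-0.12)\big(\sigma(s^*)-r\big)+\theta\big(W-\sigma(s^*)\big)+0.015r.$$

An exceptional index has $s_N>s^*$ and $N>n/3$. So more than $n/3$ members of $G$ have efficiency above $s^*$, and

$$\sigma(s^*)\ge(5/3)^{1/3}r\ge1.18r.$$

As $0.12\times0.18>0.015$, the claim and the theorem follow. ∎

### The Necessity of Two Levels

Theorem 1 fails as soon as a third level is allowed. Below an edge of length 2, attach two clades by edges of length 10, with the taxa given in Table 1. Let $k=6$.

TABLE 1. A NAP with three levels on which the greedy algorithm obtains less than 0.84 of the optimum. All $a_j$ are zero.

| Clade | Taxa | $b_j$ | Pendant length |
|---|---|---|---|
| 1 | $x$ | 1 | 0 |
| 1 | $y_1,y_2,y_3$ | 7/12 | 60/7 |
| 2 | $x'$ | 1 | 0 |
| 2 | $y'_1,y'_2,y'_3$ | 1/2 | 10 |

The greedy algorithm may take $x$, with gain 12, and then $x'$, with gain 10. Each remaining taxon then gains 5, so $f(G)=42$. The six taxa other than $x$ and $x'$ have value

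$$30+10\Big(1-\frac{125}{1728}\Big)+10\Big(1-\frac18\Big)+2\Big(1-\frac{125}{13824}\Big)>50.$$

The ratio is below 0.84. Giving $x$ and $x'$ pendant lengths $2\delta$ and $\delta$, for small $\delta>0$, forces the first two choices and preserves the strict inequality.

### Other Priority Lists

On trees with two levels, no other way of ranking the taxa can do much better than the greedy algorithm. Below an edge of length 8, place a taxon $x$ with efficiency 1 and pendant length 0, and three taxa with efficiency 1/2 and pendant length 6. A list that begins with $x$ obtains 14 at $k=3$, where the optimum is 16. Any other list obtains 7 at $k=1$, where the optimum is 8. Hence no fixed list can guarantee more than $7/8$ of the optimum at every budget.

## Scenario 2: Equal Costs and an Arbitrary Tree

Let $\beta>1$ be defined by

$$\int_0^1\frac{dy}{\beta-1+y-y\ln y}=1.\tag{10}$$

This constant, $\beta\approx1.3415$, is known from prophet inequalities for identically distributed random variables (Hill and Kertz, 1982; Kertz, 1986; Correa et al., 2021). We use only its definition and numerical value.

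**Theorem 2.** *For the equal-cost NAP on any rooted tree, with any survival probabilities and any budget, every greedy solution satisfies*

$$f(G)\ge f(O)/\beta\ge0.745\,f(O).$$

The proof compares each greedy choice with fractions of several optimal taxa. The fractions are raised toward a common level, in the manner of balancing arguments for online matching (Kalyanasundaram and Pruhs, 2000). Close relatives of the greedy choice are raised further, and this is where the tree is used.

*Proof.* Put

$$h(y)=\beta-1+y-y\ln y,\qquad\psi(y)=\int_0^y\frac{ds}{h(s)}.$$

On $[0,1]$ the function $h$ increases to $\beta$, while $h(y)/y$ decreases. By Equation (10), $\psi(1)=1$.

After $t$ choices, let $O_t=O-G_t$ and $w_i^t=w_i\prod_{j\in G_t\cap C_i}\kappa_j$. The marginal gain of a taxon $j\notin G_t$ is then $p_j\sum_{i:\,j\in C_i}w_i^t$. Give each $o\in O_t$ a *load* $y_o\in[0,1]$, and define the *deficit* of edge $i$ by

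$$d_i=1-\prod_{o\in O_t\cap C_i}\kappa_o-\sum_{o\in O_t\cap C_i}y_op_o.$$

We show by induction that the loads can be chosen so that

$$f(O)\le\beta f(G_t)+\sum_iw_i^td_i,\qquad\sum_{o\in O_t}\big(1-\psi(y_o)\big)=k-t.\tag{11}$$

Zero loads satisfy this at $t=0$. At $t=k$ all remaining loads equal 1, so every $d_i\le0$ and the theorem follows.

Suppose Equation (11) holds for some $t<k$, and write $g=g_{t+1}$ and $\gamma=\gamma_{t+1}$. No member of $O_t$ has marginal gain above $\gamma$. Hence raising loads by a total amount $\alpha$ lowers $\sum_iw_i^td_i$ by at most $\alpha\gamma$, and the same is true with $w^{t+1}$ in place of $w^t$. We must show that the whole step can be made while lowering the weighted sum of deficits by at most $\beta\gamma$.

*Case 1: $g\in O$.*

Let $y$ be the load of $g$, and let $d_i'$ be the deficits after deleting $g$ from $O_t$. On the path from $g$ to the root, expansion gives $d_i\le\kappa_gd_i'+p_g(1-y)$. Elsewhere nothing changes. Thus

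$$\sum_iw_i^td_i\le\sum_iw_i^{t+1}d_i'+(1-y)\gamma.$$

Now raise the other loads until the sum of their $\psi$-values has increased by $\psi(y)$. This is possible because $k-t\ge1$, and it restores the equality in Equation (11). Since $h\le\beta$, the total increase in load satisfies $\alpha\le\beta\psi(y)$, and also $1-y\le\beta(1-\psi(y))$. Hence $\alpha+1-y\le\beta$, as required.

*Case 2: $g\notin O$.*

Suppose the loads are raised by a total $\alpha$, giving deficits $d_i'$, and let $d$ be the largest of these on the path from $g$ to the root. Then

$$\sum_iw_i^td_i\le\alpha\gamma+\sum_iw_i^td_i'\le(\alpha+d)\gamma+\sum_iw_i^{t+1}d_i'.$$

It suffices to increase $\sum\psi(y_o)$ by exactly 1 while keeping $\alpha+d\le\beta$.

The clades containing $g$ are nested. We may therefore number $O_t$ as $1,\dots,m$ so that each of these clades meets $O_t$ in an initial segment. Put $K_l=\kappa_1\cdots\kappa_l$, with $K_0=1$. For $A\in(0,1]$ define

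$$\tilde K_l=\max(K_l,A),\qquad\tilde\kappa_l=\tilde K_l/\tilde K_{l-1},\qquad y_l'=\max(y_l,\,A/\tilde\kappa_l).$$

Since $A\le\tilde\kappa_l\le1$, the $y_l'$ are valid loads. Let $\Delta(A)=\sum_l\big(\psi(y_l')-\psi(y_l)\big)$.

We first bound $\alpha$. The quantity $1-h(A)/h(s)$ is at most 0 for $s\le A$, and at most $1-A/s$ for $s\ge A$. So

$$\alpha-h(A)\Delta(A)=\sum_l\int_{y_l}^{y_l'}\Big(1-\frac{h(A)}{h(s)}\Big)ds\le A\sum_l\Big(\frac1{\tilde\kappa_l}-1+\ln\tilde\kappa_l\Big).\tag{12}$$

Next, each deficit on the path of $g$ is the sum of $p_l(K_{l-1}-y_l')$ over an initial segment. Each such term is at most

$$T_l:=(1-\tilde\kappa_l)\Big(\tilde K_{l-1}-\frac A{\tilde\kappa_l}\Big)=\tilde K_{l-1}-\tilde K_l-A\Big(\frac1{\tilde\kappa_l}-1\Big).$$

Indeed, if $K_l\ge A$, then $\tilde\kappa_l=\kappa_l$ and $\tilde K_{l-1}=K_{l-1}$. If $K_l<A$, then $A/\tilde\kappa_l=\tilde K_{l-1}\ge K_{l-1}$, so the term is at most $0=T_l$. All $T_l$ are nonnegative, and therefore $d\le\sum_{l=1}^mT_l$.

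When this bound is added to Equation (12), the terms in $1/\tilde\kappa_l-1$ cancel and the rest telescope:

$$\alpha+d\le h(A)\Delta(A)+1-\tilde K_m+A\ln\tilde K_m.$$

The function $1-K+A\ln K$ decreases for $K\ge A$, and equals $\beta-h(A)$ at $K=A$. Hence

$$\alpha+d\le\beta+h(A)\big(\Delta(A)-1\big).\tag{13}$$

It remains to choose $A$. As $A\to0$, the value $A/\tilde\kappa_l$ tends to zero for every $l$ except the first with $K_l=0$, if there is one; for that index it tends to $K_{l-1}$. The loads and Equation (13) thus extend continuously to $A=0$, and $\Delta(0)\le1$. At $A=1$ all loads equal 1, so $\Delta(1)=k-t\ge1$. Some $A\in[0,1]$ therefore has $\Delta(A)=1$, and Equation (13) gives $\alpha+d\le\beta$. ∎

### Nearly Constant Efficiencies

When the efficiencies are close to one another, the exchange with a nearest relative used in the exact theory (Steel, 2005; Pardi and Goldman, 2005) gives a better bound.

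**Theorem 3.** *For the equal-cost NAP on any rooted tree, if $\min_jp_j\ge(1-\varepsilon)\max_jp_j$, then $f(G)\ge f(O)/(1+\varepsilon)$.*

The case $\varepsilon=0$ is Theorem 1 of Hartmann and Steel (2006). Taking $z=\varepsilon$ in Equation (2) shows that the worst-case ratio is $1-\varepsilon+O(\varepsilon^2)$, so the bound is sharp to first order.

*Proof.* Start with $S=O$, and suppose that $S$ contains $G_{t-1}$. If $g=g_t\notin S$, exchange it for a member $o$ of $S-G_{t-1}$ whose path to the root shares the most edges with that of $g$.

Let $D_g$, $D_o$ and $D$ be the total $w^{t-1}$-weights of the edges above $g$ only, above $o$ only, and above both. No member of $S-G_{t-1}$ lies below an edge of the first kind. The exchange therefore loses at most

$$p_oD_o-p_gD_g+\max(p_o-p_g,0)D.$$

The greedy rule gives $p_o(D_o+D)\le p_g(D_g+D)=\gamma_t$, so the loss is at most $\max(p_g-p_o,0)D\le\varepsilon\gamma_t$. Summing over $t$ gives $f(O)-f(G)\le\varepsilon f(G)$. ∎

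### Nonlinear Expenditure and Survival

Suppose funds are allocated in equal units, and a taxon may receive several. Assume that each further unit given to a taxon removes no greater a proportion of its remaining extinction risk than the previous unit did.

Following Appendix 1 of Hartmann and Steel (2006), represent these units by leaves attached at the taxon with edges of length zero, taking the proportions as their efficiencies. Every allocation corresponds to a set of the new leaves. Allocating each unit where it gains most is a greedy run on the new tree. By Theorem 2, it obtains at least 0.745 of the optimal gain.

This covers the survival curves $1-k_j^{\,q}(1-a_j)$, where $q$ is expenditure, with a different constant $k_j\in[0,1]$ for each taxon. Hartmann and Steel proved optimality when the constants are all the same.

### Beyond Equal Costs

Neither Theorem 1 nor Theorem 2 extends to arbitrary costs when taxa are chosen by gain per unit cost. Take a single edge of length 1, with pendant edges of length zero below it, and a budget of 1. Let one taxon have cost 1 and efficiency 1, and let $m$ others have cost $1/m$ and efficiency slightly above $1/m$. The algorithm selects the $m$ cheap taxa. Their value can be made arbitrarily close to 1 − 1/e, whereas the optimum is 1.

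## Remarks

With equal costs, dropping the common factor required by Hartmann and Steel (2006) costs the greedy algorithm at most 15.9% of the attainable gain on a tree with two levels. Theorem 1 identifies the worst case exactly, and any fixed priority list can be made to lose 12.5%. In the extremal example a secure taxon is chosen to protect an ancestral edge, which three less secure but more distinctive relatives would together have protected almost as well.

We have not determined the worst-case ratio for arbitrary trees. It lies between 0.745 and 0.84. The proof of Theorem 2 compares each greedy choice only with members of the optimal set. The proof of Theorem 1 also compares it with later greedy choices, through Lemma 1. A version of that lemma for deeper trees would be a natural way to narrow the gap.

All our guarantees concern the diversity gained or retained. They do not bound the ratio of the expected amounts of diversity lost.

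## Appendix 1

### Two Inequalities for Scenario 1

**Lemma 1.** *For a greedy run on a function of the form (3), if $g\in G$, $o\notin G$ and $p_o\le p_g$, then*

$$\ell_o-\ell_g\le\int_{p_o}^{p_g}U(s)\,ds.$$

*Proof.* Among $g_t,\dots,g_n$, take the items with efficiency above $s$ and omit one of least efficiency. Let $\Pi_t(s)$ be the product of $\kappa_j$ over those that remain, with $\Pi_t(s)=1$ if none remain. We prove by downward induction on $t$ that

$$\ell_o-\ell_g\le u_{t-1}\int_{p_o}^{p_g}\Pi_t(s)\,ds\tag{14}$$

for all $g\in\{g_t,\dots,g_n\}$ with $p_g\ge p_o$. The case $t=1$ is the lemma, and the case $t=n$ is Equation (4). Let $t<n$ and $p=p_{g_t}$, and call $g_{t+1},\dots,g_n$ the *later* items.

First suppose $g$ is a later item. Since $u_t=(1-p)u_{t-1}$, it suffices to show that $\Pi_t-(1-p)\Pi_{t+1}$ has nonnegative integral over $[p_o,p_g)$. There are three possibilities for a point $s$ in this range.

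- If $s\ge p$, the integrand is $p\,\Pi_{t+1}(s)\ge0$.
- If $s<p$ and some later efficiency lies in $(s,p]$, the integrand is zero.
- Otherwise $p_o<p<p_g$. Let $p'\le p_g$ be the least later efficiency above $p$. The integrand is $-(p'-p)\Pi_{t+1}(p)$.

Points of the third kind have total length at most $p$. If there are any, the range also contains $[p,p')$, where the integrand is $p\,\Pi_{t+1}(p)$. The integral is therefore nonnegative, and Equation (14) holds for later items.

Now suppose $g=g_t$, and let $j$ be a later item of greatest efficiency. If $p_j\le p_o$, then $\Pi_t=1$ on $[p_o,p)$ and Equation (4) applies. Otherwise, add Equation (14) for $j$, just proved, to Equation (4):

$$\ell_o-\ell_g\le u_{t-1}\Big(\int_{p_o}^{p_j}\Pi_t(s)\,ds+p-p_j\Big).$$

If $p\ge p_j$, then $\Pi_t=1$ on $[p_j,p)$. If $p<p_j$, then $\Pi_t\le1$ on $[p,p_j)$. In both cases Equation (14) follows. ∎

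**Lemma 2.** *Let $\nu\ge1$, $0<z\le1$ and $H=(c-\theta\nu)z-z^\nu-\theta$. Then:*

*(a) $H\le0$ unless $2<\nu<3$;*

*(b) $H\le0.015\,z^\nu$;*

*(c) $H\le-0.12$ if $z^\nu\ge3/5$.*

*Proof.* If $\nu=1$ or $\nu\ge c/\theta$, then $H\le-\theta$ and all three statements hold. So assume $1<\nu<c/\theta$, and put

$$\Gamma(\nu)=\nu\ln\Big(\frac c\nu-\theta\Big)+(\nu-1)\ln\frac{\nu-1}\theta.$$

The weighted arithmetic–geometric mean inequality gives

$$\theta+\exp(\Gamma)z^\nu\ge\nu\Big(\frac\theta{\nu-1}\Big)^{(\nu-1)/\nu}\exp(\Gamma/\nu)\,z=(c-\theta\nu)z.$$

Hence $H\le(\exp(\Gamma)-1)z^\nu$.

Differentiation gives

$$\Gamma'(\nu)=\ln\Big(\frac c\nu-\theta\Big)+\ln\frac{\nu-1}\theta+1-\frac c{c-\theta\nu},\qquad\Gamma''(\nu)=\frac1{\nu-1}-\frac{c^2}{\nu(c-\theta\nu)^2}.$$

The sign of $\Gamma''$ is that of $(1-\theta\nu/c)^2-(1-1/\nu)$, which is decreasing and is negative at $\nu=2$. So $\Gamma$ is convex up to some $\nu_0<2$ and concave thereafter.

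We have $\Gamma(\nu)\to0$ as $\nu\to1$. Also $\Gamma(3)=0$ exactly, because $c/3-\theta=z_0^2$ and $2/\theta=z_0^{-3}$. Substitution gives the following values, rounded to four decimal places.

| $\nu$ | 2 | 2.8 | 3 |
|---|---|---|---|
| $\Gamma(\nu)$ | −0.1385 | 0.0113 | 0 |
| $\Gamma'(\nu)$ | 0.2982 | 0.0077 | −0.1243 |

The tangent at 2 shows that $\Gamma<0$ on $[\nu_0,2]$, and convexity then gives $\Gamma\le0$ on $(1,\nu_0]$. The tangent at 3 gives $\Gamma\le0$ for $\nu\ge3$. This proves (a).

The tangent at 2.8 gives $\Gamma<0.014$ on $[2,3]$. Since $\exp(0.014)<1.015$, this proves (b).

For (c), write $z^\nu=1-d$ with $d\le0.4$. Bernoulli's inequality gives $z\le1-d/\nu$, and so

$$-H\ge\theta\nu-cd\Big(1-\frac1\nu\Big)\ge\theta\nu+\frac{0.4c}\nu-0.4c\ge2\sqrt{0.4\,\theta c}-0.4c>0.12.\qquad∎$$
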